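\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dif}{\mathrm d}
\newcommand{\ii}{\mathsf i}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\Sine}{\mathrm{Sine}_\beta}

\begin{document}

\title[Markovian kinetic Dyson Brownian motion]{Markovian kinetic Dyson Brownian motion,\\ in every dimension and in the bulk limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $\mathcal C^1$ motions in the space of $d\times d$ Hermitian matrices whose velocity is a conjugation-invariant Markov process, started from an independent Gaussian matrix. The eigenvalues and their derivatives form a Markov process if and only if, at each positive time, the velocity is either scalar, or scalar plus rank one with a spectrum determined by its trace. The simplest such motion extends to a particle system without collisions for every $\beta>0$. For Gamma distributed initial velocities, we compute the law of the positions at each time, and show that they rescale to $\beta$-Dyson Brownian motion. On the circle and at equilibrium, the system converges as $d\to\infty$ to an ensemble of disjoint $\mathcal C^1$ curves with $\Sine$ marginals, whose positions and velocities are Markovian.
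\end{abstract}

\maketitle

\section{Introduction}

Dyson's theorem \cite{Dyson} says that the eigenvalues of a Brownian motion in the space $\cH_d$ of complex Hermitian matrices form a diffusion on their own. Suppose we replace Brownian motion by a process $H$ of class $\mathcal C^1$, with velocity $V$ and ordered eigenvalues $\Lambda$. The analogue of Dyson's theorem would be that $\Lambda$ is \emph{kinetic}, meaning that $(\Lambda,\dot\Lambda)$ is Markovian. Perruchaud \cite{Perruchaud} studied the case where $V$ is a Brownian motion on the unit sphere, and found that this holds only for $d=2$. We show here that a kinetic Dyson Brownian motion nevertheless exists in every dimension, and also with infinitely many particles.

Our first result says which velocities are admissible. In it, Markov processes need not be time-homogeneous.

\begin{theorem}\label{thm:class}
Let $d\geq2$, let $V$ be a continuous process in $\cH_d$, and set $H_t=H_0+\int_0^tV_s\dif s$. Assume that $H_0$ is independent of $V$ and has a bounded, continuous, positive, conjugation-invariant density, for instance the standard Gaussian one. Then the eigenvalues of $H$ almost surely never meet. If $(\Lambda,\dot\Lambda)$ is Markovian, then for every $t>0$:
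\begin{enumerate}
\item[(R)] almost surely on the event that $V_t$ is not scalar, $V_t$ is the sum of a scalar matrix and a matrix of rank one, and the spectrum of $V_t$ is a deterministic function of its trace.
\end{enumerate}
Conversely, if $V$ is Markovian, has a conjugation-invariant law, and satisfies \textup{(R)} for every $t>0$, then $(\Lambda,\dot\Lambda)$ is Markovian.
\end{theorem}

Brownian motion on the unit sphere satisfies (R) exactly when $d=2$, which explains the dichotomy of \cite{Perruchaud}. In general dimension, the simplest admissible choice is
\begin{equation}\label{eq:matrix}
\dif H_t=v_tv_t^*\dif t,\qquad \dif v_t=-\tfrac\gamma2v_t\dif t+\sqrt{\gamma/2}\,\dif Z_t,
\end{equation}
where $\gamma>0$ and $Z$ is a standard Brownian motion in $\mathbb C^d=\RR^{2d}$ (the case $\beta=2$), or in $\RR^d$ for real symmetric matrices (the case $\beta=1$). Throughout, we write $\theta=\beta/2$. The eigenvalues then solve
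\begin{equation}\label{eq:sde}
\dif\lambda_i=p_i\dif t,\qquad
\dif p_i=\sum_{j\neq i}\frac{2p_ip_j}{\lambda_i-\lambda_j}\dif t+\gamma(\theta-p_i)\dif t+\sqrt{2\gamma p_i}\,\dif B_i,
\end{equation}
with $p_i\geq0$ and independent Brownian motions $B_i$. This system makes sense for all $\beta>0$, as does Dyson's equation
\begin{equation}\label{eq:dbm}
\dif D_i=\dif B_i+\frac\theta2\sum_{j\neq i}\frac2{D_i-D_j}\dif t,
\end{equation}
which is solved in \cite{CL97}. We write $\cB(\lambda,\xi)$ for the multivariate Bessel function of type $A$ with parameter $\theta$ (see Section \ref{ssec:laplacian}). For $\beta=2$ it is the Harish-Chandra--Itzykson--Zuber integral. The Gamma law will always be the one with density proportional to $p^{\theta-1}e^{-p}$.

\begin{theorem}\label{thm:finite}
Let $d\geq2$ and $\beta,\gamma>0$. From every initial condition with $\lambda_1<\dots<\lambda_d$ and $p_i\geq0$, equation \eqref{eq:sde} has a weak solution, unique in law, and its particles never collide. If $\Lambda_0$ is deterministic and the $p_i(0)$ are independent Gamma variables, then $\Lambda=(\lambda_1,\dots,\lambda_d)$ has the following properties.
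\begin{enumerate}
\item For all $t\geq0$ and $\xi\in\ii\RR^d$,
\[ \EE\,\cB(\Lambda_t,\xi)=\cB(\Lambda_0,\xi)\prod_{j=1}^d\phi_t(\xi_j), \]
where, with $\kappa=\sqrt{\gamma^2-4\gamma z}$ and the continuous branch equal to $1$ at $z=0$,
\[ \phi_t(z)=e^{\theta\gamma t/2}\Big(\cosh\frac{\kappa t}2+\frac{\gamma^2+\kappa^2}{2\gamma\kappa}\sinh\frac{\kappa t}2\Big)^{-\theta}. \]
\item As $L\to\infty$, the process $\Lambda^L_t=\frac1L(\Lambda_{L^2t}-\theta L^2t\,\mathbf 1)$ converges in law, locally uniformly, to $(D_{\beta t/\gamma})_{t\geq0}$, where $D$ solves \eqref{eq:dbm} from zero.
\end{enumerate}
\end{theorem}

There are no collisions even for $\beta<1$, although the limiting particles do collide in that range.

To let $d$ go to infinity, we put the particles on a circle of length $2\pi d$, replacing the kernel $2/x$ by $\frac1d\cot\frac x{2d}$ in \eqref{eq:sde} and \eqref{eq:dbm}; see \cite{CL01} for the latter. We will see that the circular $\beta$-ensemble with independent Gamma velocities is then invariant for \eqref{eq:sde}. Start from this law, and lift the particles to a periodic ordered family $(\lambda^d_i)_{i\in\mathbb Z}$ of curves in $\RR$, with $\lambda_0^d(0)\leq0<\lambda^d_1(0)$.

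\begin{theorem}\label{thm:bulk}
For all $\beta,\gamma>0$, the family $(\lambda_i^d)_{i\in\mathbb Z}$ converges in law as $d\to\infty$ in the product space $\mathcal C^1(\RR_+)^{\mathbb Z}$. The limit $(\lambda_i)_{i\in\mathbb Z}$, with velocities $p_i=\dot\lambda_i$, has the following properties.
\begin{enumerate}
\item The curves never meet. They solve \eqref{eq:sde} with $i,j\in\mathbb Z$, where the sum is the limit, in probability in $L^2_{\mathrm{loc}}(\dif t)$, of the sums over $|\lambda_j|\leq r$ as $r\to\infty$.
\item The configuration $\omega_t=\{(\lambda_i(t),p_i(t)):i\in\mathbb Z\}$ is a stationary Markov process. At each time it is the $\Sine$ process with independent Gamma marks.
\item As $\gamma\to\infty$, the point processes $\{\lambda_i(\gamma t)-\theta\gamma t:i\in\mathbb Z\}$ converge in law, jointly for finitely many $t$. Their limit is also the limit as $d\to\infty$ of $(D_{\beta t})$, where $D$ is the stationary solution of \eqref{eq:dbm} on the circle.
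\end{enumerate}
\end{theorem}

We do not claim that the infinite system has no other solution. The main tool behind Theorems \ref{thm:finite} and \ref{thm:bulk} is a second order operator that commutes with the dynamics for all $\beta>0$. It plays the role of the matrix Laplacian when there is no matrix model, and it gives estimates that do not depend on $d$. Section \ref{sec:outline} reduces the theorems to a series of lemmas, which are proved in Section \ref{sec:proofs}.

For $\gamma=0$, equation \eqref{eq:sde} is Calogero's goldfish system \cite{Calogero}. Its origin in matrices moving with a constant velocity of rank one is known; see Arnlind, Bordemann, Hoppe and Lee \cite{ABHL}. Rank one perturbations with Gamma weights were studied for general $\beta$ by Forrester and Rains \cite{FR}, and the product formula of Theorem \ref{thm:finite} is an instance of the $\beta$-addition of Gorin and Marcus \cite{GM}. The work closest to Theorem \ref{thm:bulk} is that of Najnudel and Vir\'ag \cite{NVbead}. They construct a discrete time chain preserving $\Sine$, in which the weights are drawn afresh at each step, and we borrow their use of level sets of the Stieltjes transform in Section \ref{ssec:factors}. See also Valk\'o and Vir\'ag \cite{VV} for the Gamma weights. Here the weights are carried along by the motion, and the new difficulty is to combine transport and noise uniformly in $d$. For the first order infinite system \eqref{eq:dbm}, see Osada \cite{Osada} and Tsai \cite{Tsai}.

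According to \cite{Perruchaud}, it was T.~L\'evy who asked whether a kinetic Dyson Brownian motion exists, and how it behaves.

\section{Definitions and Outline of the Proofs}\label{sec:outline}

\subsection{Markovian spectra}

We start with Theorem \ref{thm:class}. The set $\Sigma$ of matrices with a multiple eigenvalue is a finite union of submanifolds of codimension at least $3$ \cite[Section 3.1]{Perruchaud}. Given $V$, the set $\bigcup_t(\Sigma-\int_0^tV)$ therefore has dimension at most $d^2-2$, and $H_0$ avoids it almost surely.

Let $h$ have simple spectrum $\lambda$ and eigenbasis $U$. For $a\in\cH_d$, set $A=U^*aU$. At $u=0$, the eigenvalues of $h+ua$ have first derivatives $\diag A$ and second derivatives
\begin{equation}\label{eq:Phi}
\Phi_i=2\sum_{j\neq i}\frac{|A_{ij}|^2}{\lambda_i-\lambda_j}.
\end{equation}
This is the obstruction identified in \cite{Perruchaud}. Given a Borel function $F$, we call a unitary conjugacy class \emph{$F$-good} if $|A_{12}|^2=F(\diag A)$ for almost every $A$ in the class.

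\begin{lemma}[proved in Section \ref{ssec:zoom}]\label{lem:zoom}
If $(\Lambda,\dot\Lambda)$ is Markovian and $t>0$, there exists $F$ such that the class of $V_t$ is almost surely $F$-good.
\end{lemma}

\begin{lemma}[proved in Section \ref{ssec:orbit}]\label{lem:orbit}
A non-scalar $F$-good class has an eigenvalue of multiplicity $d-1$. Two non-scalar $F$-good classes with the same trace are equal.
\end{lemma}

These two lemmas give (R). For the converse, $(H,V)$ is Markovian with a conjugation-invariant law. Hence the conditional law of the future of $(\Lambda,\dot\Lambda)$, given the past of $(H,V)$ at time $t>0$, is a function of $(H_t,V_t)$. By averaging, this function can be chosen conjugation-invariant. It remains to see that $(\Lambda_t,\dot\Lambda_t)$ almost surely determines $(H_t,V_t)$ up to conjugation.

Since $H_t$ has a density given $V$, almost surely $V_t$ is scalar if and only if the entries of $\dot\Lambda_t$ are all equal. In that case there is nothing to prove. Otherwise $V_t=aI+bww^*$ in an eigenbasis of $H_t$, with $|w|=1$ and $b\neq0$. By (R), we may take $a$ and $b$ to be functions of $\Tr V_t=\sum_i\dot\lambda_i$. Changing the phases of the eigenvectors, we get $w_i=\sqrt{(\dot\lambda_i-a)/b}$. This proves Theorem \ref{thm:class}.

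\subsection{The rank one dynamics}\label{ssec:dynamics}

We treat the line and the circle together, setting $\rho(x)=x$ on the former and $\rho(x)=2d\sin\frac x{2d}$ on the latter. Let $c=2\rho'/\rho$, so that $c'=-2/\rho^2$. We write $\rho_{ij}=\rho(\lambda_i-\lambda_j)$, and likewise $\rho'_{ij}$ and $c_{ij}$. Define
\[ \Delta=\prod_{i<j}|\rho_{ij}|,\qquad b_i=\sum_{j\neq i}c_{ij}p_j,\qquad S=\sum_ip_i. \]
The generator of \eqref{eq:sde} is $T-\gamma N$, where
\[ T=\sum_ip_i(\partial_{\lambda_i}+b_i\partial_{p_i}),\qquad
N=-\sum_i\big(p_i\partial_{p_i}^2+(\theta-p_i)\partial_{p_i}\big). \]
Since $c$ is odd,
\begin{equation}\label{eq:b}
\sum_ip_ib_i=0,\qquad\sum_ib_i=-2T\log\Delta.
\end{equation}
Let $m_0$ be the product of Lebesgue measure in $\lambda$ and of the Gamma laws in $p$, and let $m=\Delta^\beta m_0$. By \eqref{eq:b}, the field $T$ has zero divergence with respect to $m$, and it conserves $S$ and $\Delta^2\prod p_i$. Its flow is therefore complete on $\{\Delta^2\prod p_i>0\}$ and preserves $m$.

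This flow has a matrix description. Fix a vector $v$, and attach to a matrix with eigenvectors $u_i$ the weights $p_i=|\langle u_i,v\rangle|^2$. By first order perturbation theory, $(\lambda,p)$ follows the flow of $T$ when the matrix moves as
\begin{equation}\label{eq:flows}
M+tvv^*\quad\text{(line)},\qquad e^{\ii tvv^*/2d}Me^{\ii tvv^*/2d}\quad\text{(circle)}.
\end{equation}
In the second case, $M$ is unitary with eigenvalues $e^{\ii\lambda_j/d}$. For $\beta\in\{1,2\}$, the generator of $v_t$ acts on the weights as $-\gamma N$, so \eqref{eq:matrix} does lead to \eqref{eq:sde}.

We call \emph{Laguerre diffusion} the solution of $\dif q=\gamma(\theta-q)\dif t+\sqrt{2\gamma q}\,\dif B$. It is reversible for the Gamma law. By \eqref{eq:b}, $S$ is such a diffusion, with $d\theta$ in place of $\theta$.

\begin{lemma}[proved in Section \ref{ssec:wellposed}]\label{lem:wellposed}
On the line and on the circle, \eqref{eq:sde} has a unique weak solution from every point with $\Delta>0$ and $p_i\geq0$. It never reaches $\{\Delta=0\}$, and $m$ is invariant.
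\end{lemma}

\subsection{A commuting Laplacian}\label{ssec:laplacian}

Let $\cA$ be the real algebra generated by the functions
\[ X_\psi=\sum_i\psi(\lambda_i),\qquad Y_\psi=\sum_ip_i\psi(\lambda_i), \]
where $\psi$ is a polynomial (a trigonometric polynomial on the circle). We have $N=\sum_nn\Pi_n$, where $\Pi_n$ projects on the products of Laguerre polynomials of total degree $n$ in $p$. In particular, $\Pi_0$ is the average over $p$. With $\nabla_{ij}=\partial_{p_i}-\partial_{p_j}$, set
\[ W_{ij}=p_ip_j\nabla_{ij}^2+\theta(p_j-p_i)\nabla_{ij},\qquad
\cL=\Delta^{-\beta}\sum_i\partial_{\lambda_i}\Delta^\beta\partial_{\lambda_i}+2\sum_{i<j}\frac{W_{ij}}{\rho_{ij}^2}. \]
The carr\'e du champ of $\cL$ is
\[ \Gamma(f,g)=\sum_i\partial_{\lambda_i}f\,\partial_{\lambda_i}g+2\sum_{i<j}\frac{p_ip_j}{\rho_{ij}^2}\nabla_{ij}f\,\nabla_{ij}g. \]
On functions of $\lambda$ alone, $\frac12\cL$ is the generator of \eqref{eq:dbm}.

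\begin{lemma}[proved in Section \ref{ssec:commute}]\label{lem:commute}
For every $\beta>0$, the operators $T$, $N$ and $\cL$ preserve $\cA$, and $[\cL,T]=[\cL,N]=0$ on $\cA$.
\end{lemma}

We now work on the line and prove part (1) of Theorem \ref{thm:finite}. Let $\sigma_{jk}$ exchange $\lambda_j$ and $\lambda_k$, and define the Dunkl operators
\begin{equation}\label{eq:dunkl}
\cD_j=\partial_{\lambda_j}+\frac\theta2\sum_{k\neq j}c_{jk}(1-\sigma_{jk}).
\end{equation}
We use the following standard facts \cite{Rosler}. The $\cD_j$ commute, $[\sum_j\cD_j^2,\lambda_i]=2\cD_i$, and $\sum_j\cD_j^2=\cL$ on symmetric polynomials. The function $\cB$ is entire, symmetric in $\lambda$, and satisfies $\varphi(\cD)\cB(\cdot,\xi)=\varphi(\xi)\cB(\cdot,\xi)$ for symmetric polynomials $\varphi$. Its part $\cB_k$ of degree $k$ in $\lambda$ has degree $k$ in $\xi$. Finally, $\cB(\lambda,\cdot)$ is the Laplace transform of a probability measure on the ball of radius $|\lambda|$.

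Let $Y$ denote multiplication by $\sum p_i\lambda_i$. This function is annihilated by $\cL$, and $\Gamma(\sum p_i\lambda_i,f)=Tf$. Hence $[\cL,Y]=2T$. Consider an operator
\[ w(Y)=e^{-s_0N}Ye^{-s_1N}\cdots Ye^{-s_kN}. \]
By Lemma \ref{lem:commute}, $(\operatorname{ad}\cL)^kw(Y)=2^kk!\,w(T)$. On symmetric polynomials in $\lambda$, the operator $\Pi_0w(Y)$ is multiplication by $\varphi_w=\Pi_0w(Y)1$, which is symmetric and homogeneous of degree $k$. The same commutator computation gives Heckman's formula $(\operatorname{ad}\cL)^k\varphi_w=2^kk!\,\varphi_w(\cD)$ \cite{Heckman}. Since $\cL$ commutes with $\Pi_0$, we conclude that
\[ \Pi_0w(T)f=\varphi_w(\cD)f \]
for every symmetric polynomial $f(\lambda)$.

The operators $T$ and $N$ do not increase the total degree in $(\lambda,p)$, and all moments are finite because $|\Lambda_t-\Lambda_0|\leq\int_0^tS$. So $\EE f(\Lambda_t)=\Pi_0e^{t(T-\gamma N)}f(\Lambda_0)$, the exponential being taken in a finite-dimensional space. Expand it in powers of $T$ by Duhamel's formula. The expansion is finite, since $T$ lowers the degree in $\lambda$. Its terms are integrals of operators $w(T)$, and the corresponding integrals of $\varphi_w$ are
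\[ \frac1{k!}\,\EE\Big(\sum_j\lambda_j\int_0^tq_j(s)\dif s\Big)^k, \]
where the $q_j$ are independent stationary Laguerre diffusions. Averaging the classical formula for $\EE_{q_0}\exp(z\int_0^tq)$ \cite{PY} over the Gamma law gives $\EE\exp(z\int_0^tq)=\phi_t(z)$. Therefore
\begin{equation}\label{eq:moments}
\EE f(\Lambda_t)=\Big(\prod_j\phi_t(\cD_j)\Big)f(\Lambda_0).
\end{equation}
Take $f=\cB_k(\cdot,\xi)$. Then the two sides of part (1) have the same Taylor series in $\xi$. Both are analytic in a tube $\{|\Re\xi|<\delta\}$, because $\int_0^tS$ has an exponential moment, so they are equal.

\subsection{Homogenisation}

We prove part (2) of Theorem \ref{thm:finite} by the method of correctors \cite{PSV}. The pair $(\Lambda^L_t,p_{L^2t})$ has generator $G_L=L\bar T-\gamma L^2N$, where $\bar T=T-\theta\sum_i\partial_{\lambda_i}$. For $f\in\cA$ depending on $\lambda$ only, on the line or on the circle,
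\begin{equation}\label{eq:T2}
\begin{aligned}
\bar Tf&=\sum_i(p_i-\theta)\partial_if,\\
\bar T^2f&=\sum_{i,j}(p_i-\theta)(p_j-\theta)\partial_i\partial_jf+\sum_{i<j}p_ip_jc_{ij}(\partial_if-\partial_jf).
\end{aligned}
\end{equation}
In particular $N\bar Tf=\bar Tf$ and $\Pi_0\bar T^2f=\theta\cL f$. Let $f_1=\bar Tf/\gamma$, choose $f_2\in\cA$ with $\gamma Nf_2=(1-\Pi_0)\bar Tf_1$, and set $f^L=f+f_1/L+f_2/L^2$. Then
\[ G_Lf^L=\tfrac\theta\gamma\cL f+\tfrac1L\bar Tf_2. \]

Fix a bounded time interval. Since $\sum\cD_j=\sum\partial_j$, formula \eqref{eq:moments} expresses the moments of $\Lambda^L_t$ in terms of those of
\[ \frac1L\int_0^{L^2t}(q_s-\theta)\dif s=\frac1{\gamma L}\Big(q_0-q_{L^2t}+\int_0^{L^2t}\sqrt{2\gamma q}\,\dif B\Big), \]
which are bounded uniformly in $L\geq1$. The moments of $p$ are bounded too, since $S$ is stationary. So the drift and bracket densities of $f^L$ along the process have bounded moments, and $f^L$ gives a tight family of processes.

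Now cut time into $O(L^2)$ intervals of length $L^{-2}$. On each of them, $\sup S$ has bounded moments and controls the displacement of $\Lambda^L$. Hence $\EE\sup_t(f_1^4+f_2^4)=O(L^2)$, and $f^L-f\to0$ uniformly in probability. An ordered vector is a continuous function of its power sums, so $\Lambda^L$ is tight. Every limit solves the martingale problem for $\frac\theta\gamma\cL$ on symmetric polynomials, as does $D_{\beta t/\gamma}$. Since $\cL$ lowers degrees, this problem determines all joint moments of symmetric polynomials at finitely many times. These moments determine the law, because $D$ has Gaussian tails. Theorem \ref{thm:finite} is proved.

\subsection{The bulk limit}\label{ssec:bulk}

From now on we work on the circle, and normalise $m$ to be a probability. Let $\mu_d$ be the law of the lifted marked configuration, and $\mu$ that of $\Sine$ with independent Gamma marks. We identify $L^2(\mu_d)$ with the symmetric functions in $L^2(m)$. Write $P^d_t$ for the semigroup of \eqref{eq:sde}, and $\cE(f)=\int\Gamma(f,f)\dif m$. We use two known results.
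\begin{itemize}
\item The positions under $\mu_d$ converge in law to $\Sine$, a simple stationary point process of intensity $1/2\pi$ \cite{KS,Nakano}.
\item Under $\mu_d$ and under $\mu$, the number of points in an interval $I$ has variance at most $C_\beta\log(2+|I|)$ \cite[Theorem 1]{NVvar}.
\end{itemize}
By the first, we can couple $\omega^d\sim\mu_d$ and $\omega\sim\mu$ so that each labelled position converges almost surely, and the marks with $|i|<d/2$ agree.

For $f_d\in L^2(\mu_d)$ and $f\in L^2(\mu)$, say that $f_d\to f$ if $f_d(\omega^d)\to f(\omega)$ in $L^2$. Say that contractions $K_d$ converge to $K$ if $f_d\to f$ implies $K_df_d\to Kf$. This notion is stable under products. Let $\cF$ be the set of smooth functions, bounded with bounded derivatives, of finitely many $X_\psi$ and $Y_\psi$ with $\psi\in\mathcal C_c^\infty(\RR)$. Since $\cF$ is dense in $L^2(\mu)$, the contractions $K_d$ converge as soon as $K_df$ converges for each $f\in\cF$.

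The following estimate is the source of all uniformity in $d$. It is in the spirit of the graded sector condition of \cite{SVY}.

\begin{lemma}[proved in Section \ref{ssec:raise}]\label{lem:raise}
If $f\in\cA$ and $f=\Pi_nf$, then
\[ \|\Pi_{n+1}Tf\|^2\leq\max(1,\theta)\,(n+1)^2\,\cE(f). \]
\end{lemma}

Together with Lemma \ref{lem:commute}, it allows us to separate the transport from the noise.

\begin{lemma}[proved in Section \ref{ssec:trotter}]\label{lem:trotter}
For $f\in\cF$ and $t\geq0$,
\[ \lim_{n\to\infty}\limsup_{d\to\infty}\big\|P^d_tf-(e^{tT/n}e^{-\gamma tN/n})^nf\big\|=0. \]
\end{lemma}

\begin{lemma}[proved in Section \ref{ssec:factors}]\label{lem:factors}
The contractions $e^{uT}$ and $e^{-uN}$ converge as $d\to\infty$, for every $u\geq0$.
\end{lemma}

\begin{lemma}[proved in Section \ref{ssec:tight}]\label{lem:tight}
The family $(\lambda_i^d)_{i\in\mathbb Z}$ is tight. Every limit point satisfies part \textup{(1)} of Theorem \ref{thm:bulk}, and finitely many of its curves meet any compact subset of space-time. Along the same subsequence, the configurations $\omega^d_t$ converge to $\omega_t$, jointly for finitely many $t$.
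\end{lemma}

By Lemmas \ref{lem:trotter} and \ref{lem:factors}, $P_t^d$ converges to a contraction $P_t$. Hence any limit point satisfies
\[ \EE\prod_{l=0}^kf_l(\omega_{t_l})=\int f_0\,P_{t_1-t_0}\big(f_1\,P_{t_2-t_1}(\cdots f_k)\big)\dif\mu \]
for $t_0<\dots<t_k$ and $f_l\in\cF$. This identifies the law of $(\omega_t)$, and shows that it is stationary and Markovian. The curves are continuous, disjoint and locally finite, so they are determined by the configurations at rational times. The limit point is therefore unique, and parts (1) and (2) of Theorem \ref{thm:bulk} follow.

Finally, let $\bar P_t^{d,\gamma}$ be the semigroup of the process sped up by $\gamma$ and seen in the moving frame. Its generator is $\gamma\bar T-\gamma^2N$. It differs from $P^d_{\gamma t}$ by a translation, so it converges to some $\bar P^\gamma_t$.

\begin{lemma}[proved in Section \ref{ssec:uniform}]\label{lem:uniform}
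If $f\in\cF$ depends only on the positions and $t\geq0$, then
\[ \lim_{\gamma\to\infty}\limsup_{d\to\infty}\big\|\bar P_t^{d,\gamma}f-e^{\theta t\cL}f\big\|=0. \]
\end{lemma}

On functions of the positions, $e^{\theta t\cL}$ is the semigroup of $D_{\beta t}$. The lemma shows that it converges as $d\to\infty$, and that its limit is the strong limit of $\bar P^\gamma_t$ on such functions. Inserting this in the above formula for joint laws gives part (3).

\section{Proofs of the Lemmas}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:zoom}}\label{ssec:zoom}

We zoom in near $H_t=0$, where the motion looks like a straight line. We use the following fact twice. Suppose $\PP_\varepsilon\to\PP_0$ in total variation, and $(\xi_\varepsilon,\eta_\varepsilon)\to(\xi,\eta)$ almost surely under $\PP_0$. If $\xi_\varepsilon$ and $\eta_\varepsilon$ are independent under $\PP_\varepsilon$ given a fixed $\sigma$-field $\mathcal G$, then so are $\xi$ and $\eta$ under $\PP_0$. Indeed, $\EE_\varepsilon[f|\mathcal G]-\EE_0[f|\mathcal G]\to0$ in $L^1$, uniformly over $|f|\leq1$.

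Write $\zeta(h,a)=(\lambda,\diag A)$ in the notation of \eqref{eq:Phi}. Let $g$ be the density of $H_0$, let $J=\int_0^tV$, and let $K$ be a closed ball inside $\{\lambda_1<\dots<\lambda_d\}$. Set $h=H_t/\varepsilon$, and condition on the event that its spectrum lies in $K$. This event belongs to $\mathcal G=\sigma(\zeta(h,V_t))=\sigma(\Lambda_t,\dot\Lambda_t)$. The conditional law of $(h,V)$ is
\[ \PP_\varepsilon\propto g(\varepsilon h-J)\,\mathbf 1_{\{\lambda\in K\}}\,\dif h\,\PP(\dif V). \]
It converges in total variation to the law $\PP_0$ given by the same formula with $\varepsilon=0$.

Fix $u>0$. By the Markov property, the two variables
\[ \zeta\Big(h+\frac1\varepsilon\int_t^{t\pm\varepsilon u}V,\ V_{t\pm\varepsilon u}\Big) \]
are independent given $\mathcal G$ under $\PP_\varepsilon$. Thus the variables $\zeta(h\pm uV_t,V_t)$ are independent given $\mathcal G$ under $\PP_0$. Subtract $\zeta(h,V_t)$, divide by $\pm u$, and let $u\to0$. Both velocity components tend to $\Phi$. So $\Phi$ is conditionally independent of itself, that is, $\mathcal G$-measurable.

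Under $\PP_0$, the matrix $h$ is independent of $V$ and has an invariant law. We may then take $U$ Haar distributed and independent of $(\lambda,V)$, so that $A=U^*V_tU$ is independent of $\lambda$. By Fubini's theorem, for almost every $\lambda\in K$, the variable $\Phi_1$ is almost surely a function of $\diag A$. Choose $d-1$ such values of $\lambda$ for which the vectors $(1/(\lambda_1-\lambda_j))_{j\geq2}$ are linearly independent. Solving the linear system gives $|A_{12}|^2=F(\diag A)$ almost surely. Since $g>0$, the laws of $V$ under $\PP_0$ and $\PP$ are equivalent, and the lemma follows.

\subsection{Proof of Lemma \ref{lem:orbit}}\label{ssec:orbit}

Suppose that an $F$-good class has all its multiplicities at most $d-2$. It is a connected analytic manifold. For almost every $A$ in it, no off-diagonal entry vanishes, no eigenvector lies in the plane spanned by $e_1,e_2$, and the map $\diag$ has locally constant rank at $A$. Fix such an $A$.

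Near $A$, the continuous function $|A_{12}|^2$ agrees almost everywhere with a function of $\diag A$, so it is constant along the local fibres of $\diag$. Its differential is then a combination of those of the $A_{ii}$. In other words, for some real diagonal matrix $Q_0$, the matrix
\[ Q=A_{12}e_1e_2^*+A_{21}e_2e_1^*-Q_0 \]
is orthogonal to the class at $A$. This means that $[Q,A]=0$. The entries of this identity with both indices at least $3$ show that $Q=Q'\oplus nI_{d-2}$ for some real $n$. The $2\times2$ block $Q'$ is not scalar, so it has a simple eigenvalue different from $n$. The associated eigenvector lies in the plane of $e_1,e_2$ and is an eigenvector of $A$, a contradiction.

Now consider the class of $aI+bww^*$, with $b\neq0$ and $w$ uniform on the unit sphere. The diagonal $x$ is uniform on a simplex in the hyperplane $\{\sum x_i=\Tr A\}$, centred at the constant vector, and $|A_{12}|^2=(x_1-a)(x_2-a)$. Suppose that $(a,b)$ and $(a',b')$ give $F$-good classes with the same trace. Then
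\[ (a'-a)(x_1+x_2-a-a')=0 \]
on an open subset of the hyperplane. Either $a=a'$, or $d=2$ and $a+a'$ is the trace. In both cases the spectra agree.

\subsection{Proof of Lemma \ref{lem:wellposed}}\label{ssec:wellposed}

Let $\mathbb Q_x$ be the law of the free system, in which the $p_i$ are independent Laguerre diffusions and $\dot\lambda_i=p_i$. Let $\tau$ be the first collision time. The interaction is $\sqrt{2\gamma p_i}$ times a function that is locally bounded on $\{\Delta>0\}$. Girsanov's theorem therefore gives a unique solution $\PP_x$ up to its exit from all compact subsets of $\{\Delta>0\}$. Since $S$ does not explode, this exit time is $\tau$. By \eqref{eq:b}, the density of $\PP_x$ with respect to $\mathbb Q_x$ on $\{t<\tau\}$ is $(\Delta_t/\Delta_0)^\theta e^{I_t}$, where
\[ I_t=\frac1{2\gamma}\sum_i\int_0^tb_i\dif p_i-\frac1{4\gamma}\sum_i\int_0^tp_ib_i^2\dif s. \]
Thus, on paths indexed by $[0,t]$,
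\[ \mathbf 1_{\{t<\tau\}}\PP_m=\mathbf 1_{\{t<\tau\}}(\Delta_0\Delta_t)^\theta e^{I_t}\,\mathbb Q_{m_0}. \]

The involution $(\lambda_s,p_s)\mapsto(-\lambda_{t-s},p_{t-s})$ preserves $\mathbb Q_{m_0}$, by reversibility of the Laguerre diffusion. It also preserves $I_t$. Indeed, $b_i$ does not depend on $p_i$, so the stochastic integral is a limit of trapezoidal sums, in which $b_i$ and the increments of $p_i$ both change sign. Hence the involution preserves $\mathbf 1_{\{t<\tau\}}\PP_m$, and
\begin{equation}\label{eq:sub}
\PP_m\big((\lambda_t,p_t)\in\cdot\,,\ t<\tau\big)\leq m.
\end{equation}

Because $\beta>0$, the function $T\log\Delta=\frac12\sum_{i<j}c_{ij}(p_i-p_j)$ is $m$-integrable on every bounded set $K$. By \eqref{eq:sub}, the integral $\int_0^{t\wedge\tau}\mathbf 1_K|T\log\Delta|\,\dif s$ is finite for $\PP_m$-almost every path. Paths are bounded on $[0,t\wedge\tau)$, so $\log\Delta$ stays bounded there. Thus $\tau=\infty$ for almost every starting point. The involution now gives equality in \eqref{eq:sub}, so $m$ is invariant.

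For an arbitrary starting point $x$, the free system has a density at each time $s>0$. Indeed, the $p_i(s)$ are almost surely positive, and the parabolic H\"ormander condition holds where they are. So the law at time $s$ under $\PP_x$, restricted to $\{s<\tau\}$, has a density too. The Markov property gives $\PP_x(s<\tau<\infty)=0$, and we let $s\to0$.

\subsection{Proof of Lemma \ref{lem:commute}}\label{ssec:commute}

Write $\psi_{ij}=(\psi(\lambda_i)-\psi(\lambda_j))/\rho_{ij}$ and $\psi_{ii}=\psi'(\lambda_i)$. Direct computation gives
\begin{gather*}
TX_\psi=Y_{\psi'},\qquad TY_\psi=\sum_{i,j}p_ip_j\rho'_{ij}\psi_{ij},\qquad NY_\psi=Y_\psi-\theta X_\psi,\\
\cL X_\psi=X_{\psi''}+\theta\sum_{i\neq j}\rho'_{ij}(\psi')_{ij},\qquad
\cL Y_\psi=Y_{\psi''}+2\theta\sum_{i\neq j}p_i\frac{\rho'_{ij}\psi'(\lambda_i)-\psi_{ij}}{\rho_{ij}},\\
\Gamma(X_\psi,X_\chi)=X_{\psi'\chi'},\quad\Gamma(X_\psi,Y_\chi)=Y_{\psi'\chi'},\quad
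\Gamma(Y_\psi,Y_\chi)=\sum_{i,j}p_ip_j\psi_{ij}\chi_{ij}.
\end{gather*}
The carr\'e du champ of $-N$ sends $(Y_\psi,Y_\chi)$ to $Y_{\psi\chi}$. All the kernels above have removable singularities, so they are (trigonometric) polynomials in $(\lambda_i,\lambda_j)$. This proves that $\cA$ is preserved.

Each $W_{ij}$ is symmetric for the product Gamma law and does not raise the degree in $p$. It therefore commutes with every $\Pi_n$, and $[\cL,N]=0$.

The operator $T$ does not depend on $\theta$, and $\cL$ is affine in $\theta$. So it suffices to prove $[\cL,T]=0$ for $\beta=1$ and $\beta=2$. On the line, consider the space of real symmetric or Hermitian matrices, with the metric $\Tr(\dif M^*\dif M)$. On the circle, consider the symmetric unitary or the unitary matrices, with $d^2$ times this metric. In terms of the orthogonal or unitary eigenbasis $U$, the metric is
\[ \sum_i\dif\lambda_i^2+2\sum_{i<j}\rho_{ij}^2\,|(U^*\dif U)_{ij}|^2. \]
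The Laplace--Beltrami operator is therefore
\[ \Delta^{-\beta}\sum_i\partial_{\lambda_i}\Delta^\beta\partial_{\lambda_i}+\sum_{i<j}\frac1{2\rho_{ij}^2}\sum_\epsilon R_{ij,\epsilon}^2. \]
Here $R_{ij,\epsilon}$ is the left-invariant field generated by $\epsilon e_ie_j^*-\bar\epsilon e_je_i^*$, and $\epsilon$ ranges over $\{1\}$ or $\{1,\ii\}$.

Fix $v$, real or complex respectively, and let $w=U^*v$, so that $p_i=|w_i|^2$. The field $R_{ij,\epsilon}$ conserves $p_i+p_j$ and the other weights, and
\[ R_{ij,\epsilon}\,p_i=-2\Re(\bar w_i\epsilon w_j),\qquad R_{ij,\epsilon}^2\,p_i=2(p_j-p_i). \]
Hence $\sum_\epsilon R_{ij,\epsilon}^2=4W_{ij}$ on functions of $(\lambda,p)$, and the Laplacian acts on them as $\cL$. The flows \eqref{eq:flows} are isometries, so their generator $T$ commutes with the Laplacian. Every $(\lambda,p)$ arises from some $M$ and $v$, which concludes the proof.

\subsection{Proof of Lemma \ref{lem:raise}}\label{ssec:raise}

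We prove the inequality for each fixed $\lambda$, averaging over $p$ only. Write $[g]_\alpha$ for the coefficient of $p^\alpha$ in $g$. The monic Laguerre product of index $\alpha$ has squared norm $h_\alpha=\prod_i\alpha_i!\,(\theta)_{\alpha_i}$, where $(\theta)_k$ is the rising factorial. So if $g$ has degree at most $k$,
\begin{equation}\label{eq:top}
\sum_{|\alpha|=k}h_\alpha[g]_\alpha^2=\EE(\Pi_kg)^2\leq\EE g^2.
\end{equation}

Set $g_i=\partial_{\lambda_i}f$ and $g_{ij}=\nabla_{ij}f/\rho_{ij}$, of degrees at most $n$ and $n-1$. Then $Tf=\sum_ip_ig_i+2\sum_{i<j}\rho'_{ij}p_ip_jg_{ij}$, with $|\rho'_{ij}|\leq1$. For $|\alpha|=n+1$, apply the Cauchy--Schwarz inequality with weights $\alpha_i^2$ and $2\alpha_i\alpha_j$, whose sum is $(n+1)^2$:
\[ [Tf]_\alpha^2\leq(n+1)^2\Big(\sum_i\frac{[g_i]^2_{\alpha-e_i}}{\alpha_i^2}+2\sum_{i<j}\frac{[g_{ij}]^2_{\alpha-e_i-e_j}}{\alpha_i\alpha_j}\Big). \]
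The indices run over the support of $\alpha$. Multiply by $h_\alpha$ and sum over $\alpha$.

Since $h_\alpha/\alpha_i^2\leq\max(1,\theta)h_{\alpha-e_i}$, by \eqref{eq:top} the first sum contributes at most $\max(1,\theta)\sum_i\EE g_i^2$. Next, $h_\alpha/(\alpha_i\alpha_j)$ is exactly the squared norm of the monic orthogonal polynomial of index $\alpha-e_i-e_j$ for the product Gamma law weighted by $p_ip_j$. By the analogue of \eqref{eq:top} for this weight, the second sum contributes at most $2\sum_{i<j}\EE[p_ip_jg_{ij}^2]$. The total is at most $\max(1,\theta)\,\EE\,\Gamma(f,f)$, as required.

\subsection{Proof of Lemma \ref{lem:trotter}}\label{ssec:trotter}

We first reduce to functions of bounded energy. The algebra $\cA$ is dense in $L^2(\mu_d)$. Indeed, the bounded functions $X_\psi$ and $Y_\psi/S$ determine $(\lambda,p/S)$ up to permutation, the variable $S$ is independent of them, and $S^k\RR[S]$ is dense in $L^2$ of the law of $S$ for every $k$.

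Consider the elements of $\cA$ of trigonometric degree at most $k$ in each $\lambda_i$. They are preserved by $T$, $N$ and $\cL$, since the coefficients of these operators stay bounded when $e^{\ii\lambda_i/d}$ tends to $0$ or $\infty$. If we also bound the degree in $p$, we get a finite-dimensional space. For $g\in\cA$ and $f\in\cA\cup\cF$, integration by parts gives
\[ \langle f,-\cL g\rangle=\int\Gamma(f,g)\dif m. \]
All terms are integrable here, because $\nabla_{ij}f$ and $\nabla_{ij}g$ vanish on $\{\lambda_i=\lambda_j\}$ and $\beta>0$. So $\cA$ is spanned by an orthonormal basis of joint eigenvectors of $\cL$ and $N$. Let $\cA_E$ be the span of those on which $-\cL\leq E$. By Lemma \ref{lem:commute}, it is preserved by $T$ and $N$.

Let $f\in\cF$, with test functions supported in $[-K,K]$. For $d$ large,
\[ \Gamma(f,f)+\sum_ip_i(\partial_{p_i}f)^2\leq C\sum_{|\lambda_i|\leq K}(1+p_i)\sum_{|\lambda_j|\leq\pi d}\frac{1+p_j}{1+\lambda_j^2}. \]
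By the variance bound, the expectation of the right side is bounded in $d$. Expanding in the eigenbasis, we see that $f$ is within $CE^{-1/2}$ of an element of $\cA_E$ of norm at most $\|f\|$ and of degree at most $E$ in $p$. Set $\|g\|_*=\|(N+1)^2g\|$. It is now enough to prove that
\begin{equation}\label{eq:trotter}
\big\|P_t^dg-(e^{hT}e^{-\gamma hN})^ng\big\|\leq Ch\|g\|_*,\qquad g\in\cA_E,\quad h=t/n.
\end{equation}
Here and below, $C$ depends only on $E,\beta,\gamma,t$.

The operator $T$ is skew-symmetric and raises the degree in $p$ by at most one. So $\Pi_lT\Pi_k=0$ for $|k-l|>1$. By Lemma \ref{lem:raise} and skew-symmetry, the blocks $\Pi_{k+1}T\Pi_k$ and $\Pi_kT\Pi_{k+1}$ have norm at most $C(k+1)$ on $\cA_E$. We need no bound on the diagonal blocks, since they commute with $N$. Let $T_M$ be the compression of $T$ to degrees at most $M$, with $M$ larger than the degree of $g$. On $\cA_E$ we have
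\begin{equation}\label{eq:comm}
\|[T_M,N]g\|+\|[T_M,(N+1)^2]g\|\leq C\|g\|_*.
\end{equation}
The exponentials $e^{uT_M}$ and $e^{u(T_M-\gamma N)}$ are defined in finite dimension, and they are contractions for $\|\cdot\|$. Differentiating $\|\cdot\|_*^2$ and using \eqref{eq:comm}, we see that they have norm at most $e^{Cu}$ for $\|\cdot\|_*$.

If $g$ has degree at most $M$, then $\|(T-T_M)g\|\leq C\|g\|_*/M$. By It\^o's formula, $\partial_uP^d_u=P^d_u(T-\gamma N)$ on $\cA$. Duhamel's formula then gives, for $u\leq t$,
\begin{equation}\label{eq:galerkin}
\|P_u^dg-e^{u(T_M-\gamma N)}g\|+\|e^{uT}g-e^{uT_M}g\|\leq\frac{Cu}M\|g\|_*.
\end{equation}
For matrices $A$ and $B$, we have the identity
\[ e^{hA}e^{hB}-e^{h(A+B)}=\int_0^h\!\!\int_0^ue^{(h-u)(A+B)}e^{(u-s)A}[A,B]\,e^{sA}e^{uB}\,\dif s\,\dif u. \]
With $A=T_M$ and $B=-\gamma N$, this operator has norm at most $Ch^2$ from $\|\cdot\|_*$ to $\|\cdot\|$, by \eqref{eq:comm}. We telescope over the $n$ steps, always keeping the truncated operators on the right. The left side of \eqref{eq:trotter} is then at most $C(h+1/M)\|g\|_*$, and we let $M\to\infty$.

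\subsection{Proof of Lemma \ref{lem:factors}}\label{ssec:factors}

The semigroup $e^{-uN}$ fixes the positions and moves the marks independently. For $f\in\cF$, the function $e^{-uN}f$ depends continuously on finitely many particles, so it converges.

For the transport we need a tail estimate. Let
\[ \Theta_r(x)=\sum_{r<|\lambda_j|\leq\pi d}p_j\,c(x-\lambda_j). \]
We claim that for $r\geq2K\geq2$, uniformly in $d$,
\begin{equation}\label{eq:tail}
\EE\sup_{x\in\mathbb C,\,|x|\leq K}|\Theta_r(x)|^2\leq C_K/r.
\end{equation}
First, $|\Theta_r(x)-\Theta_r(0)|\leq CK\sum_{|\lambda_j|>r}p_j\lambda_j^{-2}$. Summing over unit intervals, we see that this has $L^2$ norm $O(K/r)$. Next, the sum of the terms $(p_j-\theta)c(\lambda_j)$ is centred with variance $O(1/r)$. Finally, the sum of the terms $c(\lambda_j)$ equals $-\int_r^{\pi d}c'(y)\delta(y)\dif y$, where $\delta(y)$ is the difference between the numbers of points in $(r,y]$ and in $[-y,-r)$. We have $|c'(y)|\leq Cy^{-2}$ and $\EE\delta(y)^2\leq C\log(2+y)$, which proves \eqref{eq:tail}. The same estimates hold under $\mu$, with $c(x)=2/x$, and show that the symmetric sums converge.

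It follows that in our coupling
\[ \Psi_d(x)=\sum_{|\lambda_j|\leq\pi d}p_j\,c(x-\lambda_j)\ \longrightarrow\ \Psi(x)=\lim_{r\to\infty}\sum_{|\lambda_j|\leq r}\frac{2p_j}{x-\lambda_j} \]
in probability, locally uniformly in $\mathbb C$ away from the poles. Also $s=S/d\to\theta$. Take $0<u<2\pi/\theta$. Applying the determinant formula for a rank one perturbation to \eqref{eq:flows}, we find that the positions at time $u$ are the solutions of
\[ \Psi_d(x)=s\cot(su/2). \]
Differentiating in $u$, the velocities are $s^2/(2\sin^2(su/2)|\Psi_d'(x)|)$. Between two consecutive poles, $\Psi_d$ and $\Psi$ decrease from $+\infty$ to $-\infty$ with negative derivative. So there is exactly one solution in each gap, and it converges in probability, together with its velocity. Hence $e^{uT}f$ converges for $f\in\cF$. Larger $u$ follow by taking products.

\subsection{Proof of Lemma \ref{lem:tight}}\label{ssec:tight}

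Let $g_i=\lambda_{i+1}-\lambda_i$, and let the index $*$ denote a uniformly chosen particle on the circle. We first show that $\EE[1/g_*]$ is bounded in $d$. Both $\rho(x)$ and $\rho(x)/x$ are log-concave on $(0,2\pi d)$. So the joint density of the gaps is $g_*^\beta$ times a log-concave function. By Pr\'ekopa's theorem, $g_*$ has density $x^\beta k(x)$ with $k$ log-concave, and its mean is $2\pi$. There is a point of $[1,2]$ where $k\leq1$. If $k$ takes a value $M>1$ on $(0,1)$, log-concavity gives $k(x)\leq M^{-(x-2)/2}$ for $x\geq2$, so that
\[ 2\pi\leq2+\int_2^\infty x^{1+\beta}M^{-(x-2)/2}\dif x. \]
This bounds $M$ in terms of $\beta$, and the claim follows.

Fix a time interval $[0,t_0]$. The process seen from the particle $*$ is stationary, and
\[ \sup_t|\log g_*(t)|\leq|\log g_*(0)|+\int_0^{t_0}\frac{p_*+p_{*+1}}{g_*}\dif t. \]
So the variable $\Xi_*=\sup_t|\log g_*|+\int_0^{t_0}p_*^4\dif t$ has bounded expectation. By rotation invariance,
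\[ \EE\sum_{|\lambda_i(0)|\leq K}\Xi_i=\frac K\pi\,\EE\,\Xi_*. \]
For fixed $i$, the position $\lambda^d_i(0)$ is tight. Therefore $\Xi_i$ is tight, and so is $\sup_t|\lambda_i^d|$. When $|\lambda_i|\leq K$ and $d$ is large,
\[ |b_i|\leq\frac2{\min(g_{i-1},g_i)}\sum_{|\lambda_j|\leq2K}p_j+\sup_{|x|\leq K}|\Theta_{2K}(x)|. \]
By stationarity and \eqref{eq:tail}, $\int_0^{t_0}b_i^2\dif t$ is tight. So the drift of $p_i$ has a tight $L^{4/3}$ norm. Its martingale part is a Brownian motion run with the clock $2\gamma\int p_i$, whose $\frac34$-H\"older norm is tight. Hence $(\lambda_i,p_i,B_i)_{i\in\mathbb Z}$ is tight. The bound on $\log g_i$ shows that the limiting curves never meet.

A curve that visits $[-r,r]$ before time $t_0$ either starts there or crosses $-r$. By rotation invariance, the number of such curves has mean $(2r+\theta t_0)/2\pi$. Since the curves are ordered, their labels are bounded in absolute value by this number. This gives local finiteness in the limit, and the convergence of $\omega_t^d$ to $\omega_t$, which therefore has law $\mu$.

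It also shows that the interaction restricted to $|\lambda_j|\leq r$ passes to the limit. By \eqref{eq:tail} and stationarity, the remainder tends to zero in probability in $L^2([0,t_0])$ as $r\to\infty$, uniformly in $d$ and also for the limit process. The labels depend only on the initial condition, so the $B_i$ with $|i|<d/2$ are independent Brownian motions. Stochastic integrals against Brownian motion pass to the limit when the continuous adapted integrands converge jointly with the integrators \cite{KP}. So the limit solves \eqref{eq:sde}.

\subsection{Proof of Lemma \ref{lem:uniform}}\label{ssec:uniform}

As in Section \ref{ssec:trotter}, we may assume that $f\in\cA_E$, $Nf=0$ and $\|f\|\leq1$. Constants now depend only on $E,\beta,t$. The operator $\sum\partial_{\lambda_i}$ is skew-symmetric and commutes with $T$, $N$ and $\cL$. So $\bar Tf\in\cA_E$, and $\|\bar Tf\|^2=\theta\cE(f)\leq C$.

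We claim that $\|\bar T^2f\|\leq C$. The component of degree $0$ is $\theta\cL f$, and that of degree $2$ is bounded by Lemma \ref{lem:raise}. By \eqref{eq:T2}, the component of degree $1$ is
\[ 2\sum_i(p_i-\theta)\,\cD_i\partial_if, \]
where $\cD_j$ is given by \eqref{eq:dunkl} with the circular kernel. These are the operators of \cite{Polychronakos}. They are skew-symmetric for the weight $\Delta^\beta$. Expanding the squares, and using $c_{jk}c_{kl}+c_{kl}c_{lj}+c_{lj}c_{jk}=d^{-2}$, we get
\[ \sum_j\cD_j^2=\Delta^{-\beta}\sum_j\partial_j\Delta^\beta\partial_j-2\theta\sum_{j<k}\frac{1-\sigma_{jk}}{\rho_{jk}^2}-\frac{\theta^2}{4d^2}\sum_{\sigma\text{ a 3-cycle}}(1-\sigma). \]
Fewer than $d^2$ of the $3$-cycles move the index $i$. Applying this identity to $\partial_if$ and summing over $i$ therefore gives
\[ \sum_{i,j}\|\cD_j\partial_if\|^2\leq\frac1\theta\cE(\bar Tf)+\frac{\theta^2}2\cE(f)\leq C. \]
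The claim follows by keeping the terms $i=j$.

Let $f_u=e^{\theta u\cL}f$ and $F_u=f_u+\bar Tf_u/\gamma$. For $M\geq2$, let $G=\gamma(T_M-\theta\sum\partial_{\lambda_i})-\gamma^2N$. By \eqref{eq:T2},
\[ GF_u-\partial_uF_u=(1-\Pi_0)\bar T^2f_u-\tfrac\theta\gamma\bar T\cL f_u. \]
So the error $\eta_u=e^{uG}F_0-F_u$ satisfies $\eta_0=0$ and
\[ \tfrac12\partial_u\|\eta_u\|^2\leq-\gamma^2\|(1-\Pi_0)\eta_u\|^2+C\|(1-\Pi_0)\eta_u\|+\tfrac C\gamma\|\eta_u\|\leq C\gamma^{-2}+\|\eta_u\|^2. \]
Gronwall's lemma gives $\|e^{tG}f-f_t\|\leq C/\gamma$. By \eqref{eq:galerkin}, $e^{tG}f\to\bar P^{d,\gamma}_tf$ as $M\to\infty$, which proves the lemma.

\end{document}
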